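\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Msp}{\mathcal{M}_{\mathrm{sp}}}

\title{\bf Honest and Efficient Inference for the Average Treatment Effect with Non-binary Instrumental Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a homogeneity condition, a non-binary instrument overidentifies the average treatment effect. \citet{dong} derived the efficiency bound of this model and proposed an estimator that reaches it under conditional homoskedasticity. The accompanying confidence interval relies on an assumed rate condition for the nuisance estimators. We show that the bound can be reached without homoskedasticity, and that the rate condition can be replaced by a bias bound computed from the data. The model has two nuisance components: the outcome coefficients, and the law of the treatment and instrument given $d$ covariates. For every $s>d/4$, we construct an interval with uniform asymptotic coverage when either component is $s$-H\"older in the covariates and the other is arbitrary. At nondegenerate laws where both are $s$-H\"older, it is asymptotically the efficient Wald interval. No smoothness is needed in the instrument, the residual variance or the covariate density. The threshold is exact: for $s\le d/4$, uniform coverage rules out root-$n$ length even at infinitely smooth laws. In that range the optimal length is $n^{-2s/d+o(1)}$, and the same interval attains it.
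\end{abstract}

\section{Introduction}

Mendelian randomization studies often combine hundreds of genetic variants into one continuous score and use it as an instrument for a binary exposure. \citet{dong} take this route to study the effect of excess weight on lung cancer mortality, and their conclusion rests on a confidence interval that excludes zero. Such an interval can be trusted only if the bias left by nuisance estimation is small relative to the standard error. Several of the nuisance functions describe how the score and the exposure vary within covariate strata, and an analyst rarely knows how accurately these can be estimated.

\citet{wang} identified the average treatment effect with a binary instrument by restricting unmeasured effect modification. \citet{dong} and \citet{czc} extended this approach to general instruments. \citet{dong} also characterized the efficient influence function of the resulting overidentified model; see \citet{ai} for related bounds under conditional moment restrictions. The estimator recommended by \citet{dong} is locally efficient, meaning that it attains the bound when the residual variance does not depend on the instrument. Their supplement gives a fully efficient estimator, which needs convergence rates for that variance and for three further regressions involving its reciprocal. The optimality results of \citet{czc} and \citet{cc} also assume homoskedasticity. \citet{young} argue more generally that efficient weights can be too hard to estimate, and propose giving up some efficiency for robustness. In all of these debiased procedures, coverage is derived from an assumed bound on products of nuisance errors.

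Such assumptions have been studied more closely in problems without instruments. Higher-order influence functions yield efficient estimators when the smoothness indices of the two nuisance functions sum to more than $d/2$, where $d$ is the number of covariates \citep{robins08,lmnr}, and this sum cannot be lowered \citep{robins09}. The associated intervals assume that the sum is large enough. The tests of \citet{lmr} can detect a large bias, but cannot establish that the bias is small. Doubly robust inference tolerates one inconsistent learner by imposing conditions on additional regressions \citep{benkeser,bonvini}. Closest to our aim are methods that restrict only the outcome regression. The intervals of \citet{ak} add a worst-case bias computed conditionally on the design, and \citet{hw} obtain efficiency by balancing over a Donsker class. On the H\"older scale, both approaches need smoothness of at least $d/2$ to reach the root-$n$ rate.

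This leaves the question of whether one interval can attain the overidentified efficiency bound and remain valid when a nuisance component cannot be estimated at any rate. We show that it can if and only if the assumed smoothness exceeds $d/4$ (Theorem~\ref{th:main}). Above this threshold, prior knowledge about one component is enough to confirm from the data that the other is estimated well enough. Compared with Theorem~4 of \citet{dong}, local efficiency becomes global efficiency, the common H\"older smoothness required falls from $d/2$ to $d/4$, and coverage holds uniformly over a union of two models. To our knowledge, the result is new even under perfect compliance, where the target is the usual average treatment effect under unconfoundedness.

Several ingredients are borrowed. Our point estimator is a recursive version of the empirical higher-order estimator of \citet{lmnr}, with separate samples as in \citet{nr}. Estimating a squared error to obtain honest confidence sets follows \citet{rvdv}, and the exponent $1/4$ comes from quadratic functional estimation \citep{br}. Bounding the error of a functional through primal and dual residuals is familiar in finite element analysis \citep{becker}. The lower bounds use the random-sign mixtures of \citet{bm} and \citet{robins09}. Our contribution is the multiscale bias bound, its combination with an efficient weight that need only be consistent, and the resulting exact threshold.

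\section{Preliminaries}

\subsection{Framework and Notation}

The data are $n$ independent copies of $O=(Y,D,Z,X)\sim P$, with outcome $Y\in[-1,1]$, treatment $D\in\{0,1\}$ and covariates $X\in[0,1]^d$. The instrument $Z$ takes values in a standard Borel space, so it may be categorical, continuous or multivariate. Put $R=(1,D)^\top$, $\mu^D(Z,X)=\E[D\mid Z,X]$ and $\mu^D(X)=\E[D\mid X]$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

Under the causal assumptions of \citet{dong}, there is a function $\theta=(a,\delta)^\top$ such that
\begin{equation}\label{model}
\E[\calE\mid Z,X]=0,\qquad \calE=Y-R^\top\theta(X),
\end{equation}
and the average treatment effect equals $\Delta=\E[\delta(X)]$. We work in their observed-data model $\Msp$, defined by \eqref{model}, with $\theta$ bounded. An irrelevant instrument leaves $\theta$ undetermined by $P$. By a law in $\Msp$ we therefore mean a pair $(P,\theta)$ satisfying \eqref{model}.

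We write $|\cdot|$ for the Euclidean norm or the length of an interval, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{P,2}$ for the $L^2(P)$ norm. The sample mean is $\PP_n$, and $Pf$ is the mean of $f(O)$ with $f$ held fixed. For $C\subset[0,1]^d$, $P(C)$ means $P(X\in C)$. We fix $\alpha\in(0,1/2)$ and let $z$ be the $1-\alpha/2$ normal quantile.

\subsection{The Efficiency Bound}

Let $\sigma^2(Z,X)=\E[\calE^2\mid Z,X]$. We call a law \emph{regular} if the following hold for some $c>0$.
\begin{itemize}
\item[C1] \emph{Design}. $X$ has a Lebesgue density with values in $[c,1/c]$.
\item[C2] \emph{Nondegeneracy}. $\var\{\mu^D(Z,X)\mid X\}\ge c$ and $\sigma^2(Z,X)\ge c$ almost surely.
\end{itemize}
Put $\bar R=(1,\mu^D(Z,X))^\top$. In matrix form, the efficient influence function in Theorem~2 of \citet{dong} is
\begin{equation}\label{eif}
\Psi_\eff=\gamma_\opt\calE+\delta(X)-\Delta,\qquad
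\gamma_\opt=\sigma^{-2}\bar R^\top\,\E[\sigma^{-2}\bar R\bar R^\top\mid X]^{-1}e_2 .
\end{equation}
Note that $\E[\gamma_\opt R\mid X]=e_2$. Let $V_\eff=\E[\Psi_\eff^2]$. An interval is \emph{efficient} at a regular law if its endpoints are
\[
\Delta+\PP_n\Psi_\eff\pm z(V_\eff/n)^{1/2}+o_p(n^{-1/2}).
\]

\subsection{Smoothness Classes and Honest Intervals}

Let $\|\cdot\|_{C^s}$ be the usual H\"older norm, which involves derivatives up to order $\lceil s\rceil-1$. The \emph{first stage} $Q=(Q_x)$ is a version of the law of $(D,Z)$ given $X=x$. We measure its smoothness by
\[
\|Q\|_{C^s}=\sup_{|f|\le1}\Big\|x\mapsto\int f\,dQ_x\Big\|_{C^s}.
\]
For categorical $Z$, this is finite exactly when the conditional probabilities of $(D,Z)$ are $s$-H\"older in $x$. For continuous $Z$, it suffices that the H\"older norm in $x$ of the conditional density be integrable over the values of $(D,Z)$. Dependence on the instrument value may be arbitrarily rough.

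We refer to $\theta$ and $Q$ as components 1 and 2, and define two subsets of $\Msp$:
\[
\calP_1(s,L)=\{\|\theta\|_{C^s}\le L\},\qquad \calP_2(s,L)=\{\|Q\|_{C^s}\le L\}.
\]
Let $\calP_j(s)=\bigcup_L\calP_j(s,L)$. Neither class imposes C1 or C2. In particular, $\calP_1(s)$ places no restriction on the law of $(D,Z,X)$. An interval $I$ is \emph{honest} over $\calP_j(s)$ if
\[
\liminf_{n\to\infty}\ \inf_{\calP_j(s,L)}\Pr(\Delta\in I)\ge1-\alpha\quad\text{for every }L<\infty .
\]
Honesty over the union or the intersection of the two classes is defined in the same way. Since H\"older classes are nested, we take all smoothness indices in $(0,d]$.

\section{Attainability of the Efficiency Bound}

Our main result is the following equivalence.

\begin{theorem}\label{th:main}
The following statements are equivalent.
\begin{itemize}
\item[(1)] $s>d/4$.
\item[(2)] Some interval is honest over $\calP_1(s)\cup\calP_2(s)$ and efficient at every regular law in $\calP_1(s)\cap\calP_2(s)$.
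\item[(3)] Some interval is honest over $\calP_1(s)\cap\calP_2(s)$ and has length $O_p(n^{-1/2})$ at every regular law in that intersection.
\end{itemize}
\end{theorem}

Thus, whenever honest root-$n$ inference is possible with both components $s$-smooth, one can also have global efficiency and protection against the failure of either smoothness assumption. All proofs are in the Supplementary Material.

The threshold can be understood informally as follows. The bias of a debiased estimator is an inner product of two errors, one for each component. Sieve methods remove the part that is visible on a partition into about $n$ cubes. Consider a finer partition with $K$ cubes. If $\theta$ is $s$-H\"older, its detail at that resolution has size at most $K^{-s/d}$. Nothing is assumed about the first-stage error, but its squared norm at that resolution is a quadratic functional. The norm can therefore be bounded from the data with precision $K^{1/4}n^{-1/2}$. The bias that could go unnoticed is the product $K^{1/4-s/d}n^{-1/2}$, which is negligible exactly when $s>d/4$.

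\section{Estimation}

\subsection{A Globally Efficient Debiased Estimator}

Set
\[
\omega=\exp\{(\log n)^{1/2}\},\qquad m=\lfloor n/\log^2n\rfloor,\qquad q=\lceil3\log_2n\rceil .
\]
The factor $\omega$ grows faster than every power of $\log n$ and more slowly than every power of $n$. Reserve $4q+4$ disjoint auxiliary folds of size $m$. The remaining $N=n\{1-o(1)\}$ observations form the main sample, with mean $\PP_N$.

Let $k$ be the largest power of $2^d$ not exceeding $n/\omega$. Let $\calC_l$ be the dyadic partition of $[0,1]^d$ into $k_l=2^{ld}k$ cubes, for $l=0,\ldots,l_n$, where $l_n$ is the first index with $k_l\ge n^2$. Let $\calS_l$ be the space of $\mathbb R^2$-valued functions that are polynomials of degree at most $d$ on each cube of $\calC_l$. Rescaling a fixed orthonormal polynomial basis to each cube, and multiplying by $e_1$ or $e_2$, gives a Lebesgue-orthonormal basis of $\calS_l$. Its elements are the columns of a two-row matrix $\Phi_l(x)$. We write $\Phi=\Phi_0$.

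\paragraph{Step 1: pilot weight.}
Fix nested finite partitions $\calF_n$ of the instrument space that generate its $\sigma$-field and have at most $\log n$ sets. A \emph{cell} is a set $F\times C$ with $F\in\calF_n$ and $C\in\calC_0$. This step uses the first fold, and $\widehat\E_C$ denotes the average over its observations with $X\in C$.

Let $\widehat\mu$ be the cell average of $D$, equal to zero in empty cells, and put $G=(1,\widehat\mu(Z,X))^\top$. On each cube let $\widetilde\theta=\widehat\E_C[GR^\top]^{-1}\widehat\E_C[GY]$. Call a cell sparse if it holds less than a fraction $\log^{-2}n$ of the observations in its cube. Let $\widehat\sigma^2$ equal one in sparse cells, and the cell average of $(Y-R^\top\widetilde\theta)^2$ in the others. The pilot weight is the empirical version of \eqref{eif},
\[
h=\widehat\sigma^{-2}G^\top\widehat\E_C[\widehat\sigma^{-2}GG^\top]^{-1}e_2 .
\]
Set $h=0$ if this is undefined or if $\|h\|_\infty>\log n$.

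\paragraph{Step 2: recursive correction.}
For $\mathbb R^2$-valued functions $\vartheta,\pi$ of $X$, define a score and two residuals by
\begin{gather*}
\psi(\vartheta,\pi)=e_2^\top\vartheta+(h+G^\top\pi)(Y-R^\top\vartheta),\\
U_1(\pi)=e_2-(h+G^\top\pi)R,\qquad U_2(\vartheta)=G(Y-R^\top\vartheta).
\end{gather*}
Let $\PP^\circ$ be the mean over the second fold and put $\widehat A=\PP^\circ[\Phi^\top GR^\top\Phi]$. Starting from $\vartheta_0=\pi_0=0$, compute for $t=1,\ldots,q$
\begin{equation}\label{rec}
\begin{split}
\vartheta_t&=\vartheta_{t-1}+\Phi\widehat A^{-1}\,\PP_{\rm new}[\Phi^\top U_2(\vartheta_{t-1})],\\
\pi_t&=\pi_{t-1}+\Phi\widehat A^{-\top}\,\PP_{\rm new}[\Phi^\top U_1(\pi_{t-1})].
\end{split}
\end{equation}
Each occurrence of $\PP_{\rm new}$ is the mean over a fold not used before. Run both recursions twice, and call the outputs $(\vartheta',\pi')$ and $(\vartheta'',\pi'')$.

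\paragraph{Step 3: point estimate.}
Let $\PP'$ and $\PP''$ be the means over the last two folds. Put $\widehat\psi=\psi(\vartheta',\pi')$ and
\[
\widehat\Delta=\PP_N\widehat\psi,\qquad \widehat V=\PP'\widehat\psi^2-(\PP'\widehat\psi)^2 .
\]

\subsection{Bias Bounds Computed from the Data}

\paragraph{Step 4: residual statistics.}
For $l=1,\ldots,l_n$, let
\begin{align*}
T_{1l}&=\PP'[\Phi_l^\top U_1(\pi')]^\top\,\PP''[\Phi_l^\top U_1(\pi'')],\\
T_{2l}&=\PP'[\Phi_l^\top U_2(\vartheta')]^\top\,\PP''[\Phi_l^\top U_2(\vartheta'')].
\end{align*}
For $j=1,2$, define the bias bound and the interval
\begin{equation}\label{bound}
\widehat B_j=\omega\sum_{l=1}^{l_n}k_l^{-s/d}\Big(|T_{jl}|+\frac{k_l^{1/2}}{n}\Big)^{1/2},\qquad
I_j=\Big[\widehat\Delta\pm\Big\{\frac{z\widehat V^{1/2}+1/\log n}{N^{1/2}}+\widehat B_j\Big\}\Big].
\end{equation}

\paragraph{Step 5: checks.}
Verify that $\widehat A$ is invertible and that
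\begin{equation}\label{checks}
\|\widehat A^{-1}\|\le\log n,\quad \max_{C\in\calC_0}k\,\PP^\circ(C)\le\log n,\quad
\max_{l}k_l\sum_{C\in\calC_l}\PP'(C)\PP''(C)\le\log^2n .
\end{equation}
If a check fails, or $n$ is too small to form the folds, return $\widehat\Delta=0$ and $I_1=I_2=\mathbb R$.

The point estimate uses no smoothness index. The intervals use $s$, but not $L$ or $c$.

\subsection{Coverage and Efficiency}

\begin{theorem}\label{th:cover}
For every $s$ and for $j=1,2$, the interval $I_j$ is honest over $\calP_j(s)$. Consequently the wider interval $I_1\cup I_2$ is honest over $\calP_1(s)\cup\calP_2(s)$.
\end{theorem}

The next result describes the procedure at a law whose actual smoothness indices $s_1,s_2$ are unknown.

\begin{theorem}\label{th:eff}
At every regular law in $\calP_1(s_1)\cap\calP_2(s_2)$, the checks pass with probability tending to one, and the following hold.
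\begin{itemize}
\item[(1)] $\widehat V\to_pV_\eff$. If $s_1+s_2>d/2$, then $\widehat\Delta-\Delta=\PP_n\Psi_\eff+o_p(n^{-1/2})$.
\item[(2)] For every $\epsilon>0$, $\widehat B_j=O_p(n^{-\rho_j+\epsilon})$, where $\rho_j=\{s+\min(s,s_{3-j},d/4)\}/d$.
\item[(3)] If $s_j\ge s>d/4$ and $s+s_{3-j}>d/2$, then $I_j$ is efficient.
\end{itemize}
\end{theorem}

\begin{remark}
Condition D3 of \citet{dong} requires $\mu^D(X)$ to be estimated at rate $o_p(n^{-1/4})$. H\"older smoothness guarantees this only when $s_2>d/2$. That condition also involves a rate for $\mu^D(Z,X)$, and their Theorem~S.1 adds one for $\sigma^2(Z,X)$. Theorem~\ref{th:eff} uses neither rate. Their conditions are stated for arbitrary learners, however, so the two sets of hypotheses are not nested.
\end{remark}

\begin{remark}\label{rem:pilot}
The proof of Theorem~\ref{th:cover} for $I_1$ uses only that $G$ and $h$ are functions of $(Z,X)$ fitted on the first fold, with $|G|\le2$ and $|h|\le\log n$. Any learner may therefore supply them. The proof also bounds noncoverage conditionally on the auxiliary folds, which determine the width. One may thus try a fixed finite list of pilots and report the shortest interval without a multiplicity correction.
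\end{remark}

\section{Lower Bounds}

Fix a regular law $P_0\in\calP_1(s)\cap\calP_2(s)$ under which $\E[\var(Y\mid D,Z,X)\mid Z,X]$ is bounded away from zero. This law may be infinitely smooth.

\begin{theorem}\label{th:lower}
For every $t>0$ and $j=1,2$, the following hold.
\begin{itemize}
\item[(1)] If $s\le d/4$ and $I$ is honest over $\calP_1(s)\cap\calP_2(s)$, then
\[
\liminf_n P_0^n(|I|\ge tn^{-1/2})\ge1-2\alpha .
\]
\item[(2)] If $I$ is honest over $\calP_j(s)$, then $\liminf_n P_0^n(|I|\ge tn^{-2s/d})\ge1-2\alpha$.
\item[(3)] Let $s>d/4$, $0<s'\le d/2-s$ and $\epsilon>0$. Let $\mathcal N$ be the set of laws in $\Msp$ with $\|dP/dP_0-1\|_\infty\le\epsilon$ whose component $j$ equals that of $P_0$, and whose other component is within $\epsilon$ of that of $P_0$ in the $C^{s'}$ norm. If $I$ is honest over $\calP_j(s)$, then
\[
\liminf_n\ \sup_{P\in\mathcal N}P^n(|I|\ge tn^{-1/2})\ge1-2\alpha .
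\]
\end{itemize}
\end{theorem}

For $s\le d/4$, Theorem~\ref{th:eff} gives $|I_1\cup I_2|=O_p(n^{-2s/d+\epsilon})$ at $P_0$. Statement (2) shows that this exponent is optimal. Statement (3) shows that the condition $s+s_{3-j}>d/2$ is necessary for root-$n$ length to hold locally uniformly, however smooth component $j$ actually is.

The threshold also governs the gain from overidentification when root-$n$ inference is easy. Consider the following law $P_0$. The covariate is uniform and independent of $(Y,D,Z)$, the instrument is uniform on $\{1,2,3,4\}$, $\mu^D(Z,X)=Z/5$, and $Y=\pm(1+D)/2$ with an independent fair sign. Then $\theta=0$, and $P_0$ meets the conditions of Theorem~\ref{th:lower} for every $s$.

Let $\calP^\dagger(s)$ consist of the laws in $\calP_1(s)\cap\calP_2(s)$ that share the functions $\mu^D(Z,X)$, $\mu^D(X)$ and $\var\{\mu^D(Z,X)\mid X\}$ with $P_0$. These are all the first-stage nuisance functions of the locally efficient estimator of \citet{dong}. On $\calP^\dagger(s)$ its weight is known, and $\PP_n[(4Z-10)Y]$ is unbiased for $\Delta$.

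\begin{proposition}\label{prop}
An interval that is honest over $\calP^\dagger(s)$ and efficient at this $P_0$ exists if and only if $s>d/4$.
\end{proposition}

\section{Discussion}

Above smoothness $d/4$, using the efficient weight for a non-binary instrument need not put coverage at risk. The interval widens when the data cannot confirm a small bias, and otherwise agrees with the efficient Wald interval to first order. Taking $Z=D$ gives the same conclusions for the average treatment effect under unconfoundedness, with the propensity score as the first stage.

The results have some limitations. Coverage is uniform, whereas efficiency is established at each fixed regular law. The lower bounds concern $\Msp$, which does not impose the instrumental inequalities. The tuning sequences were chosen to simplify the proofs and are very conservative. We report no numerical study, and a practical version would need sharper constants in \eqref{bound} and less sample splitting. Finally, the bias bounds address nuisance estimation only, and do not protect against violations of \eqref{model}.

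\clearpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand\thesection{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand\theequation{S.\arabic{equation}}
\renewcommand\thelemma{S.\arabic{lemma}}

\section{Auxiliary Results}\label{aux}

We write $x_n\lesssim y_n$ if $x_n\le\bar c(\log n)^{\bar c}y_n$ for all large $n$. In this section, $\bar c$ and the meaning of ``large'' depend only on $d$, and all statements are uniform over laws. The functions $G$ and $h$ are held fixed in expectations. Put
\[
A=\E[\Phi^\top GR^\top\Phi],\qquad H_l=\E[\Phi_l^\top\Phi_l].
\]
These matrices and $\widehat A$ are block diagonal, with one block of fixed size per cube. Also $\sup_x\|\Phi_l(x)\|_F^2=O(k_l)$, $k_l\le2^dn^2$ and $l_n=O(\log n)$.

\begin{lemma}\label{l:prod}
Let $W',W''$ be independent random vectors with common mean $\nu$ and covariance matrix $\Sigma$. For $t\ge1$, with probability at least $1-t^{-2}$,
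\[
\big|W'^\top W''-|\nu|^2\big|\le|\nu|^2/2+2t^2\|\Sigma\|_F .
\]
\end{lemma}

\begin{proof}
The product has mean $|\nu|^2$ and variance $2\nu^\top\Sigma\nu+\|\Sigma\|_F^2$. By Chebyshev's inequality, its deviation is at most $t|\nu|(2\|\Sigma\|_F)^{1/2}+t\|\Sigma\|_F$ with the stated probability. The first term is at most $|\nu|^2/2+t^2\|\Sigma\|_F$.
\end{proof}

The purpose of the checks is to ensure that
\begin{gather}
\max_{C\in\calC_0}kP(C)\le2\log n,\qquad \max_lk_l\sum_{C\in\calC_l}P(C)^2\le\log^9n,\label{g1}\\
\|\widehat A^{-1}\|\le\log n,\qquad \|\widehat A-A\|\le1/(2\log n).\label{g2}
\end{gather}

\begin{lemma}\label{l:checks}
Under \eqref{g1}, the second inequality in \eqref{g2} holds with probability tending to one. Moreover, the probability that the checks pass while \eqref{g1} or \eqref{g2} fails tends to zero.
\end{lemma}

\begin{proof}
Under \eqref{g1}, each of the $O(k)$ entries in the blocks of $\widehat A$ averages $m$ independent terms of size $O(k)$ and second moment $O(k\log n)$. Since $m/k\ge\omega/(2\log^2n)$, Bernstein's inequality and a union bound give $\|\widehat A-A\|=O(\omega^{-1/3})$ with probability tending to one.

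It remains to treat laws that violate \eqref{g1}. If $kP(C)>2\log n$ for some cube, Chebyshev's inequality shows that the second check passes with probability at most $4/\{mP(C)\}\le2k/m\to0$.

Suppose instead that $v=\sum_{C\in\calC_l}P(C)^2>k_l^{-1}\log^9n$ for some $l$. Apply Lemma~\ref{l:prod}, with $t=\log n$, to the two vectors of empirical cube frequencies. Here $|\nu|^2=v$ and $\|\Sigma\|_F\le v^{1/2}/m$. With probability at least $1-\log^{-2}n$,
\[
\sum_{C\in\calC_l}\PP'(C)\PP''(C)\ge v/2-2v^{1/2}m^{-1}\log^2n\ge v/4,
\]
where the last step uses $v^{1/2}\ge2^{-d/2}n^{-1}\log^{9/2}n$. The third check then fails.
\end{proof}

For the rest of this section, we condition on the first two folds and assume \eqref{g1} and \eqref{g2}. Then $\|A^{-1}\|\le2\log n$, $\|A\|+\|H_0\|\lesssim1$ and $\|H_l\|_F\lesssim k_l^{1/2}$. If $|W|\le1$, each block of $\E[\Phi^\top W]$ has norm $\lesssim k^{-1/2}$. Hence, for any bounded random vector $W$,
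\begin{equation}\label{stable}
\|\Phi A^{-1}\E[\Phi^\top W]\|_\infty+\|\Phi A^{-\top}\E[\Phi^\top W]\|_\infty\lesssim\|W\|_\infty .
\end{equation}
The targets of the two recursions are
\[
\theta_*=\Phi A^{-1}\E[\Phi^\top GY],\qquad \pi_*=\Phi A^{-\top}\E[\Phi^\top(e_2-hR)].
\]
Put $U_{1*}=U_1(\pi_*)$, $U_{2*}=U_2(\theta_*)$, $\psi_*=\psi(\theta_*,\pi_*)$ and $V_*=\var(\psi_*)$. By \eqref{stable}, the functions $\theta_*,\pi_*,U_{j*},\psi_*$ have supremum norm $\lesssim1$. By construction,
\begin{equation}\label{orth}
\E[U_{j*}^\top f(X)]=0\qquad\text{for all }f\in\calS_0,\ j=1,2 .
\end{equation}

\begin{lemma}\label{l:rec}
Write $\vartheta_q=\Phi\xi_q$. Then $\|\E\vartheta_q-\theta_*\|_\infty\lesssim n^{-3}$, $\|\cov(\xi_q)\|\lesssim n^{-1}$ and $\sup_x\E|\vartheta_q(x)-\theta_*(x)|^2\lesssim\omega^{-1}$. The same bounds hold for $\pi_q$ and $\pi_*$.
\end{lemma}

\begin{proof}
Write $\vartheta_t=\Phi\xi_t$ and $\theta_*=\Phi\xi_*$. The matrix $\Gamma=\widehat A^{-1}(\widehat A-A)$ is block diagonal, with $\|\Gamma\|\le1/2$. Since $P[\Phi^\top U_2(\Phi\xi)]=A(\xi_*-\xi)$, the recursion \eqref{rec} reads
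\[
\xi_t-\xi_*=\Gamma(\xi_{t-1}-\xi_*)+\widehat A^{-1}(\PP_{\rm new}-P)[\Phi^\top U_2(\vartheta_{t-1})].
\]
The last term has mean zero given the earlier folds, so $\E\xi_t-\xi_*=-\Gamma^t\xi_*$. Each block of $\xi_*$ has norm $\lesssim k^{-1/2}$. Therefore $\|\E\vartheta_t-\theta_*\|_\infty\lesssim2^{-t}$ uniformly in $t$, which gives the first bound.

Let $v_t=\|\cov(\xi_t)\|$. Then $\sup_x\E|\vartheta_t(x)|^2\lesssim1+kv_t$. For a unit vector $y$ and an independent observation, it follows that
\[
\E\{y^\top\Phi^\top U_2(\vartheta_{t-1})\}^2\lesssim(1+kv_{t-1})\,y^\top H_0y\lesssim1+kv_{t-1}.
\]
Thus $v_t\le v_{t-1}/4+\ell(1+kv_{t-1})/m$ for some $\ell\lesssim1$ that does not depend on $t$. For large $n$ we have $\ell k/m\le1/4$, and induction from $v_0=0$ gives $v_t\le2\ell/m$. This is the second bound, and the third follows because $k/n\le\omega^{-1}$. For $\pi_t$, repeat the argument with $A^\top$, $\widehat A^\top$ and $U_1$, using $|h|\le\log n$.
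\end{proof}

\begin{lemma}\label{l:score}
With probability tending to one,
\begin{equation}\label{close}
\|\widehat\psi-\psi_*\|_{P,2}+n^{1/2}|P(\widehat\psi-\psi_*)|+|\widehat V^{1/2}-V_*^{1/2}|\le\omega^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\vartheta'-\theta_*=\Phi\zeta_1$ and $\pi'-\pi_*=\Phi\zeta_2$. The vectors $\zeta_1,\zeta_2$ are independent, and $\|\E\zeta_i\zeta_i^\top\|\lesssim n^{-1}$ by Lemma~\ref{l:rec}. Direct expansion gives
\[
\widehat\psi-\psi_*=U_{1*}^\top\Phi\zeta_1+U_{2*}^\top\Phi\zeta_2-\zeta_2^\top\Phi^\top GR^\top\Phi\zeta_1 .
\]
Independence and the last bound of Lemma~\ref{l:rec} yield $\E\|\widehat\psi-\psi_*\|_{P,2}^2\lesssim\omega^{-1}$. By \eqref{orth}, $P(\widehat\psi-\psi_*)=-\zeta_2^\top A\zeta_1$. Its second moment is $\lesssim n^{-2}\|A\|_F^2\lesssim k/n^2\le(n\omega)^{-1}$.

The empirical standard deviations of $\widehat\psi$ and $\psi_*$ under $\PP'$ differ by at most $\{\PP'(\widehat\psi-\psi_*)^2\}^{1/2}$, whose second moment is $\lesssim\omega^{-1}$. The empirical variance of $\psi_*$ has mean absolute error $\lesssim m^{-1/2}$. Now apply $|x^{1/2}-y^{1/2}|\le|x-y|^{1/2}$ and Markov's inequality.
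\end{proof}

\begin{lemma}\label{l:T}
Let $\nu_{jl}=\E[\Phi_l^\top U_{j*}]$. With probability tending to one, simultaneously for all $j$ and $l$,
\[
|\nu_{jl}|^2\lesssim|T_{jl}|+k_l^{1/2}/n,\qquad |T_{jl}|\lesssim|\nu_{jl}|^2+k_l^{1/2}/n .
\]
\end{lemma}

\begin{proof}
Take $j=1$; the other case is the same. The two factors in $T_{1l}$ are independent copies of $W=\PP'[\Phi_l^\top U_1(\pi')]$. Since $U_1$ is affine, Lemma~\ref{l:rec} gives $|\E W-\nu_{1l}|\lesssim k_l^{1/2}n^{-3}\lesssim n^{-2}$.

Fix a vector $y$ and put $f=\Phi_ly$, so that $\E|f(X)|^2=y^\top H_ly$. Because $\sup_x\E|\pi'(x)|^2\lesssim1$,
\[
\E\,\var(y^\top W\mid\pi')\lesssim y^\top H_ly/m .
\]
The covariance bound in Lemma~\ref{l:rec} and the Cauchy--Schwarz inequality give
\[
\var\{\E(y^\top W\mid\pi')\}\lesssim n^{-1}\big|\E[\Phi^\top GR^\top f]\big|^2\lesssim n^{-1}\|H_0\|\,y^\top H_ly .
\]
Thus $\cov(W)\preceq(\ell/n)H_l$ with $\ell\lesssim1$, and so $\|\cov(W)\|_F\lesssim k_l^{1/2}/n$. Apply Lemma~\ref{l:prod} with $t=\log n$, and take a union bound over the $O(\log n)$ pairs $(j,l)$.
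\end{proof}

Finally, we record expressions for the bias $b=P\psi_*-\Delta$. By \eqref{model} and \eqref{orth},
\begin{equation}\label{b1}
b=\E[U_{1*}^\top(\theta_*-\theta)]=-\E[U_{1*}^\top\theta].
\end{equation}
Let $M(x)=\int GR^\top dQ_x$. When $M$ has a bounded inverse, put $\pi^\circ(x)=M(x)^{-\top}(e_2-\int hR\,dQ_x)$. Then
\begin{equation}\label{cond}
\E[U_{1*}\mid X]=M^\top(\pi^\circ-\pi_*),\qquad \E[U_{2*}\mid X]=M(\theta-\theta_*).
\end{equation}
Substituting in \eqref{b1} and using \eqref{orth} again,
\begin{equation}\label{b2}
b=-\E[(\pi^\circ-\pi_*)^\top M(\theta-\theta_*)]=-\E[U_{2*}^\top\pi^\circ].
\end{equation}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{th:cover}}

Constants may now depend on $s$, $L$ and $\alpha$, but not otherwise on the law. If a check fails, then $I_j=\mathbb R$. By Lemma~\ref{l:checks}, we may therefore assume \eqref{g1} and \eqref{g2}. We may also assume the conclusions of Lemmas~\ref{l:score} and~\ref{l:T}. All of these events depend only on the auxiliary folds.

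\emph{Representation of the bias.} We claim that on $\calP_j(s,L)$ we have $b=-\E[U_{j*}^\top f]$ for a function $f$ whose $C^s$ norm on each cube of $\calC_0$ is $\lesssim1$. For $j=1$, this is \eqref{b1} with $f=\theta$.

For $j=2$, note that $G$ and $h$ do not vary with $x$ inside a cube. Hence $M$ and $\int hR\,dQ_x$ have $C^s$ norm $\lesssim1$ on each cube. Let $A_C$ be the block of $A$ for the cube $C$, and let $H_C$ be the Gram matrix under $P$ of the scalar basis functions on $C$. For every $x\in C$,
\begin{equation}\label{kron}
\|A_C-H_C\otimes M(x)\|\lesssim k^{-\min(s,1)/d}.
\end{equation}
The least singular value of $A_C$ is at least $1/(2\log n)$, and $\|H_C\|\lesssim1$. The least singular value of a Kronecker product is the product of those of its factors. It follows that $\sup_x\|M(x)^{-1}\|\lesssim1$. By the product and quotient rules, $\pi^\circ$ has $C^s$ norm $\lesssim1$ on each cube. The claim follows from \eqref{b2}.

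\emph{Validity of the bias bound.} Let $f_l\in\calS_l$ consist of the Taylor polynomials of $f$, of degree $\lceil s\rceil-1$, at the centres of the cubes of $\calC_l$. Then $\sup_x|f(x)-f_l(x)|\lesssim k_l^{-s/d}$. The difference $f_l-f_{l-1}$ lies in $\calS_l$. By orthonormality, its coefficient vector has norm at most $\|f_l-f_{l-1}\|_\infty\lesssim k_l^{-s/d}$. The term $f_0$ contributes nothing, by \eqref{orth}. Telescoping gives
\[
|b|\lesssim\sum_{l=1}^{l_n}k_l^{-s/d}|\nu_{jl}|+k_{l_n}^{-s/d}\lesssim\widehat B_j/\omega .
\]
The last step uses Lemma~\ref{l:T} and $k_{l_n}^{1/2}/n\ge1$. Hence $|b|\le\widehat B_j$ for large $n$.

\emph{Coverage.} Condition on all auxiliary folds and write
\begin{equation}\label{decomp}
\widehat\Delta-\Delta=(\PP_N-P)\psi_*+(\PP_N-P)(\widehat\psi-\psi_*)+P(\widehat\psi-\psi_*)+b .
\end{equation}
By \eqref{close} and Chebyshev's inequality, the second term exceeds $N^{-1/2}\omega^{-1/4}$ in absolute value with probability at most $\omega^{-1/6}$. Outside that event, \eqref{close} and $|b|\le\widehat B_j$ show that, for large $n$, noncoverage implies
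\[
N^{1/2}|(\PP_N-P)\psi_*|>zV_*^{1/2}+1/(2\log n).
\]
If $V_*\le\log^{-4}n$, this has probability at most $4\log^{-2}n$. Otherwise the standardized third absolute moment of $\psi_*$ is $\lesssim1$, because $\|\psi_*\|_\infty\lesssim1$. The Berry--Esseen theorem then bounds the probability by $\alpha+o(1)$, uniformly over the class. \qed

\subsection{Proof of Theorem~\ref{th:eff}}

Constants may now depend on the fixed regular law. We first analyse the pilot.

\begin{lemma}\label{l:pilot}
With probability tending to one, $\|h\|_\infty$ and $\sup_x\|M(x)^{-1}\|$ are bounded by a constant. Moreover, $\|h-\gamma_\opt\|_{P,2}\to_p0$.
\end{lemma}

\begin{proof}
For a law $\eta$ of $(D,Z)$, let
\[
v(\eta)=\var_\eta\{\E_\eta(D\mid Z)\}=\var_\eta(D)-\inf_{0\le f\le1}\E_\eta\{D-f(Z)\}^2 .
\]
Define $v_n(\eta)$ by restricting $f$ to be constant on the sets of $\calF_n$. These functionals are Lipschitz in total variation, with an absolute constant. For $v_n$, it suffices to measure total variation on the partition generated by $D$ and $\calF_n$.

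Since $s_2>0$, the map $x\mapsto Q_x$ is continuous in total variation. Hence C1 and C2 give $v(Q_x)\ge c$ for every $x$. By martingale convergence, $v_n(Q_x)$ increases to $v(Q_x)$. By Dini's theorem, the convergence is uniform in $x$.

By a Chernoff bound, with probability tending to one every cube contains at least $cm/(2k)$ observations of the first fold. Hoeffding's inequality, applied given the cube memberships, and a union bound then give
\[
\big|\widehat\E_C[W1_F(Z)]-\E[W1_F(Z)\mid X\in C]\big|\le\omega^{-1/3}
\]
for all $C\in\calC_0$, $F\in\calF_n$ and $W\in\{1,D,Y,DY,Y^2\}$, with probability tending to one. We work on this event. Replacing $1_F$ by any $\calF_n$-measurable function bounded by one, even a data-dependent one, increases the bound by at most a factor $\log n$.

Using the continuity of $Q$ and $\theta$, we obtain, uniformly over cubes $C$ and points $x\in C$,
\[
\widehat\E_C[GR^\top]=M(x)+o(1),\qquad \widehat\E_C[GY]=M(x)\theta(x)+o(1).
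\]
Because $\widehat\mu$ is the cell average of $D$, we have $\widehat\E_C[GR^\top]=\widehat\E_C[GG^\top]$. The determinant of this matrix is $v_n$ evaluated at the empirical law in $C$, so it is at least $c/2$ for large $n$. Thus $M^{-1}$ is bounded and $\widetilde\theta\to\theta$ uniformly.

On cells that are not sparse, $\widehat\mu$ and $\widehat\sigma^2$ differ uniformly by $o(1)$ from the population cell means of $D$ and $\calE^2$. Hence $\widehat\sigma^2$ is bounded above and away from zero on all cells. The eigenvalues of $\widehat\E_C[\widehat\sigma^{-2}GG^\top]$ are then bounded away from zero, so $h$ is bounded.

The sparse cells have total probability $O(1/\log n)$. Martingale convergence along the nested cell partitions therefore gives $G\to\bar R$ and $\widehat\sigma^{-2}\to\sigma^{-2}$ in $L^2(P)$. The matrix $\widehat\E_C[\widehat\sigma^{-2}GG^\top]$ is uniformly within $o(1)$ of $\E[\widehat\sigma^{-2}GG^\top\mid X\in C]$. By the contraction property of conditional expectation and martingale convergence, the latter tends in $L^2(P)$ to $\E[\sigma^{-2}\bar R\bar R^\top\mid X]$. Comparison with \eqref{eif} completes the proof.
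\end{proof}

We next verify the checks. Condition C1 implies \eqref{g1} and, by a Chernoff bound, the second check. The statistic in the third check has mean at most $1/c$ for each $l$. By Markov's inequality, that check fails with probability $O(1/\log n)$. The eigenvalues of $H_C$ lie in $[c,1/c]$. Hence \eqref{kron}, with $s_2$ in place of $s$, and Lemma~\ref{l:pilot} show that $\|A^{-1}\|$ is bounded with probability tending to one. Lemma~\ref{l:checks} now gives \eqref{g2}, including the first check. All results of Section~\ref{aux} therefore apply.

For any $f\in\calS_0$,
\[
\theta_*-f=\Phi A^{-1}\E[\Phi^\top M(\theta-f)],\qquad
\pi_*-f=\Phi A^{-\top}\E[\Phi^\top M^\top(\pi^\circ-f)].
\]
By Lemma~\ref{l:pilot}, the $C^{s_2}$ norm of $\pi^\circ$ on each cube is bounded by a constant. Take $f$ to be a piecewise Taylor polynomial and apply \eqref{stable}. With probability tending to one,
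\begin{equation}\label{approx}
\|\theta_*-\theta\|_\infty\lesssim k^{-s_1/d},\qquad \|\pi_*-\pi^\circ\|_\infty\lesssim k^{-s_2/d}.
\end{equation}

\emph{Statement (1).} Since $\pi^\circ=M^{-\top}\E[(\gamma_\opt-h)R\mid X]$, Lemma~\ref{l:pilot} gives $\|\pi^\circ\|_{P,2}\to_p0$. Together with \eqref{approx}, this yields $\|\psi_*-\Psi_\eff-\Delta\|_{P,2}\to_p0$. Hence $\widehat V\to_pV_\eff$ by \eqref{close}.

By \eqref{b2} and \eqref{approx}, $|b|\lesssim k^{-(s_1+s_2)/d}$. This is $o(n^{-1/2})$ when $s_1+s_2>d/2$, because $k=n^{1-o(1)}$. Now \eqref{decomp} and \eqref{close} give $\widehat\Delta-\Delta=\PP_N\Psi_\eff+o_p(n^{-1/2})$. As $N/n\to1$, we may replace $\PP_N$ by $\PP_n$.

\emph{Statement (2).} Condition C1 gives $\|H_l\|\le1/c$. By \eqref{cond}, \eqref{approx} and the Cauchy--Schwarz inequality, $|\nu_{jl}|\lesssim k^{-s_{3-j}/d}$ for all $l$. Lemma~\ref{l:T} then gives, with probability tending to one,
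\begin{align*}
\widehat B_j&\lesssim\omega\sum_{l=1}^{l_n}k_l^{-s/d}\big(k^{-s_{3-j}/d}+k_l^{1/4}n^{-1/2}\big)\\
&\le n^{o(1)}\big\{n^{-(s+s_{3-j})/d}+n^{-s/d-1/4}+n^{-2s/d}\big\}.
\end{align*}
Here we bounded $k_l^{1/4-s/d}$ by the sum of its values at $k$ and at $2^dn^2$. The smallest of the three rate exponents is $\rho_j$.

\emph{Statement (3).} The assumptions imply $s_1+s_2>d/2$ and $\rho_j>1/2$. The claim follows from (1), (2) and \eqref{bound}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Partition $[0,1]^d$ into $K\ge n$ congruent cubes. Let $\lambda(x)$ be constant on each cube, with independent fair signs as its values. For a function $S(O)$ with $\E_0[S\mid X]=0$ and $\|S\|_\infty\le1/2$, let $\mathbb M_S$ be the average over $\lambda$ of the $n$-fold product of $(1+\lambda S)P_0$.

\begin{lemma}\label{l:tv}
If $S$ and $S'$ are two such functions, both bounded by $\varepsilon\le1/2$, then
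\[
\mathrm{TV}(\mathbb M_S,\mathbb M_{S'})^2\le\bar c\,n^2K^{-1}\varepsilon^2\|S-S'\|_\infty^2,
\]
where $\bar c$ depends only on the upper bound for the density of $X$.
\end{lemma}

\begin{proof}
The covariates have the same law under both mixtures. Given the covariates, different cubes are independent. A cube with observations $O_1,\ldots,O_r$ has conditional likelihood ratio
\[
\Lambda_S=\tfrac12\prod_i\{1+S(O_i)\}+\tfrac12\prod_i\{1-S(O_i)\}
=\sum_{|\mathcal I|\text{ even}}\ \prod_{i\in\mathcal I}S(O_i)
\]
with respect to $P_0$, and $\Lambda_S\ge2^{-r}$. If $r\le1$, then $\Lambda_S=\Lambda_{S'}=1$. If $r\ge2$, then $|\Lambda_S-\Lambda_{S'}|\le r2^r\varepsilon\|S-S'\|_\infty$. The squared Hellinger distance for that cube is thus at most $32^r\varepsilon^2\|S-S'\|_\infty^2$.

Squared Hellinger distance is subadditive over products and dominates squared total variation. Averaging over the covariates, it remains to note that
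\[
\sum_C\sum_{r\ge2}\frac{\{32nP_0(C)\}^r}{r!}=O(n^2/K),
\]
because $nP_0(C)\le n/(cK)\le1/c$.
\end{proof}

\emph{Perturbations within the model.} Define the bounded function
\[
\kappa=\frac{Y-\E_0[Y\mid D,Z,X]}{\E_0[\var_0(Y\mid D,Z,X)\mid Z,X]} .
\]
It satisfies $\E_0[\kappa\mid D,Z,X]=0$ and $\E_0[\kappa Y\mid Z,X]=1$. Let $\theta_0$ and $\calE$ refer to $P_0$. For uniformly small functions $\vartheta(X)$ and $\phi(D,Z,X)$ with $\E_0[\phi\mid X]=0$, set
\begin{equation}\label{path}
\frac{dP}{dP_0}=1+\phi-\kappa\,\E_0[(1+\phi)(\calE-R^\top\vartheta)\mid Z,X].
\end{equation}
This is a probability law. It leaves the law of $X$ unchanged and has first stage $(1+\phi)Q_0$. Multiplying \eqref{path} by $\calE-R^\top\vartheta$ and taking $\E_0[\,\cdot\mid Z,X]$ gives zero. Hence $(P,\theta_0+\vartheta)\in\Msp$.

Fix a nonzero infinitely differentiable function with values in $[0,1]$ and support in the interior of the unit cube. Let $\beta(x)$ be the sum of its rescaled copies on the $K$ cubes. By C1, $\E_0\beta^2\ge c_0$ for a constant $c_0>0$. With $u=D-\mu^D(X)$, choose
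\[
\phi=\varepsilon_2\lambda\beta u,\qquad
\vartheta=\varepsilon_1\lambda\beta e_1-\varepsilon_1\varepsilon_2\beta^2\,(-\mu^D(X),1)^\top .
\]
Then $R^\top\vartheta=\varepsilon_1\lambda\beta(1-\phi)$. So \eqref{path} equals $1+\lambda S$, where
\[
S=\varepsilon_2\beta\{u-\kappa\E_0[u\calE\mid Z,X]\}+\varepsilon_1\beta\kappa\{1-\varepsilon_2^2\beta^2\E_0[u^2\mid Z,X]\}
\]
does not depend on $\lambda$. We have $\E_0[S\mid X]=0$ and $\|S\|_\infty=O(\varepsilon_1+\varepsilon_2)$. In particular, $\|S\|_\infty\le1/2$ when both amplitudes are at most a small constant $\varepsilon_0$. For every $\lambda$ and every $0<r\le s$,
\begin{equation}\label{sizes}
\begin{gathered}
\Delta=\Delta_0-\varepsilon_1\varepsilon_2\E_0\beta^2,\\
\|\vartheta\|_{C^r}=O(\varepsilon_1K^{r/d}),\qquad \|Q-Q_0\|_{C^r}=O(\varepsilon_2K^{r/d}).
\end{gathered}
\end{equation}

\emph{From mixtures to length.} Let $S'$ be obtained by setting one or both amplitudes to zero, so that its laws have effect $\Delta_0$. Suppose that, for some fixed $L$, the laws of both families lie in the radius-$L$ part of a class over which $I$ is honest. Under $\mathbb M_{S'}$, the interval then contains both values of the effect with probability at least $1-2\alpha-\mathrm{TV}(\mathbb M_S,\mathbb M_{S'})-o(1)$. Therefore
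\begin{equation}\label{length}
\mathbb M_{S'}(|I|\ge c_0\varepsilon_1\varepsilon_2)\ge1-2\alpha-\mathrm{TV}(\mathbb M_S,\mathbb M_{S'})-o(1).
\end{equation}
We apply this with a fixed $J\ge2$ and the following choices.

\emph{Statement (1).} Take $K\sim Jn$, $\varepsilon_1=\varepsilon_2=(t/c_0)^{1/2}n^{-1/4}$ and $S'=0$. Since $s\le d/4$, both $C^s$ norms in \eqref{sizes} are bounded in $n$.

\emph{Statement (2).} Take $K\sim Jn^2$, $\varepsilon_{3-j}=\varepsilon_0$, $\varepsilon_j=tn^{-2s/d}/(c_0\varepsilon_0)$ and $S'=0$. The $C^s$ norm of component $j$ is bounded in $n$.

\emph{Statement (3).} Take $K\sim Jn$, $\varepsilon_{3-j}=\epsilon'K^{-s'/d}$ and $\varepsilon_j=tn^{-1/2}/(c_0\varepsilon_{3-j})$. Obtain $S'$ by setting $\varepsilon_j=0$. For a small constant $\epsilon'$, the laws of the $S'$ family eventually belong to $\mathcal N$. Since $s+s'\le d/2$, we have $\varepsilon_j=O(K^{-s/d})$, so component $j$ has bounded $C^s$ norm. Since $s'<s$, we also have $\varepsilon_j=o(\varepsilon_{3-j})$. Thus $\|S\|_\infty+\|S'\|_\infty=O(\varepsilon_{3-j})$ and $\|S-S'\|_\infty=O(\varepsilon_j)$.

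In each case, Lemma~\ref{l:tv} gives $\limsup_n\mathrm{TV}(\mathbb M_S,\mathbb M_{S'})^2\le c_t/J$, with $c_t$ not depending on $J$. Substitute this in \eqref{length} and let $J\to\infty$. For (1) and (2), $\mathbb M_{S'}=P_0^n$. For (3), a probability under $\mathbb M_{S'}$ is at most its supremum over $\mathcal N$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

If $s>d/4$, Theorems~\ref{th:cover} and~\ref{th:eff}, with $s_1=s_2=s$, show that $I_1\cup I_2$ satisfies (2). Clearly (2) implies (3). If $s\le d/4$, apply Theorem~\ref{th:lower}(1) to the four-level law described before Proposition~\ref{prop}, or to its restriction to two instrument values. Since $\alpha<1/2$, an honest interval cannot have length $O_p(n^{-1/2})$ at that law. Hence (3) implies (1). \qed

\subsection{Proof of Proposition~\ref{prop}}

Sufficiency follows from Theorem~\ref{th:main}. Suppose that $s\le d/4$ and that $I$ is efficient at $P_0$.

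Let $u(Z)$ take the values $-1,3,-3,1$ at $Z=1,2,3,4$. Then $\E_0[uZ^i]=0$ for $i=0,1,2$. Here $\sigma^2=(5+3Z)/20$, so \eqref{eif} gives $\gamma_\opt=c_1+c_2/(5+3Z)$. The constant $c_2$ is nonzero because $\gamma_\opt$ is not constant. Since $-1/8+3/11-3/14+1/17\ne0$, we have $\E_0[\gamma_\opt u]\neq0$.

In \eqref{path}, take $K\sim Jn$, $\varepsilon=n^{-1/4}$, $\phi=\varepsilon\lambda\beta u$ and $\vartheta=\varepsilon\lambda\beta e_1$. Now $\kappa=Y/\sigma^2$, and the density ratio is $(1+\varepsilon\lambda\beta u)(1+\varepsilon\lambda\beta\kappa)$. These laws preserve $\mu^D(Z,X)$ and the first two moments of $Z$ given $X$. They therefore lie in $\calP^\dagger(s)$, with norms bounded in $n$, and they all have $\Delta=0$.

Let $\bar P=(1+\varepsilon^2\beta^2u\kappa)P_0$ be their average. Relative to $\bar P$, their densities are $1+\lambda S$ with
\[
S=\varepsilon\beta(u+\kappa)/(1+\varepsilon^2\beta^2u\kappa),\qquad \E_{\bar P}[S\mid X]=0 .
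\]
By Lemma~\ref{l:tv}, applied with base law $\bar P$, the mixture of their $n$-fold products is within $O(J^{-1/2})$ of $\bar P^n$ in total variation.

The chi-squared divergence of $\bar P^n$ from $P_0^n$ is bounded. The endpoint expansion that defines efficiency therefore also holds under $\bar P^n$. Under $\bar P^n$, the central limit theorem gives
\[
n^{1/2}\PP_n\Psi_\eff\to_dN(b_0,V_\eff),\qquad b_0=\E_0[\beta^2]\,\E_0[\gamma_\opt u]\ne0 .
\]
The constant $b_0$ does not depend on $n$ or $J$, because $X$ is uniform. So $\bar P^n(0\in I)$ converges to a limit that is strictly below $1-\alpha$ and free of $J$. For large $J$, the coverage under the mixture also stays below $1-\alpha$ by a fixed margin. Hence $I$ is not honest over $\calP^\dagger(s)$. \qed

\end{document}
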